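# The Price of Instability in Simulating Smoothed Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block, Simchowitz and Tedrake introduced simulation regret, the cumulative Wasserstein error of a learner that simulates $H$-step trajectories of an unknown piecewise affine system. For directionally smooth noise of known law, they bounded it by $\widetilde O(H^8T^{35/36})$ over $T$ episodes, assuming a common Lyapunov function and separated pieces. We ask whether smoothing can take the place of stability. Without either assumption, we show that the minimax regret is $\widetilde\Theta(H^{3/2}\sqrt T)$, against $\widetilde\Theta(H\sqrt T)$ for stable systems. However, directionally smooth noise can leave the fine digits of the state intact. Rolling out an exponentially accurate model can then fail, and if the noise law is unknown, every learner needs $2^{\Omega(H/\log H)}$ episodes even in constant dimension. Smoothness in the standard sense removes this obstruction: for noise of bounded density, rollout error is polynomial in $H$ and Hölder in the one-step error, with a nearly optimal exponent.

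## 1 Introduction

Planning with a learned model requires accuracy over many steps. In a piecewise affine (PWA) system, a small error can compound in two ways: it can move the state into the wrong piece, or an unstable piece can amplify it. Block, Simchowitz and Tedrake [2023] control the first effect with *directional smoothness* [Block and Simchowitz, 2022], which asks that one-dimensional marginals have bounded density. They exclude the second by assuming a known common Lyapunov function. To our knowledge, theirs is the best existing bound on simulation regret.

One might expect smoothing to handle both effects, since noise should erase a small error before it grows. For Gaussian noise this follows by comparing transitions in a statistical divergence [Kakade et al., 2020]. Recent work on simulator learning likewise uses divergences or Lipschitz value functions [Dann et al., 2026], or Bayesian mixtures for marginally stable linear systems [Voitovych et al., 2026]. In the same spirit, sufficiently regular noise reduces analog computers to finite automata [Maass and Orponen, 1998]. Without noise, errors can compound exponentially [Simchowitz et al., 2025].

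Directionally smooth noise lies between these cases. It need not have a density, so shifting it slightly can move it far in total variation. We ask: *does directional smoothness make stability unnecessary?*

**Contributions.** The answer has three parts.

1. **It does if the noise law is known.** We obtain regret $\widetilde O(H^{3/2}\sqrt T)$ with no stability or separation assumption, and $\widetilde O(H\sqrt T)$ under a Lyapunov condition. The smoothness parameter enters only logarithmically. Both rates are optimal up to logarithms (Theorems 1 and 2).
2. **It does not for rollouts, or for unknown noise.** In dimension eight, a one-step error of $2^{-H/3}$ can cause nearly maximal rollout error. If the noise law is unknown, no learner avoids such error in polynomially many episodes, even when given the dynamics (Theorem 3).
3. **A bounded density suffices for rollouts.** This requires no continuity of the density (Theorem 4).

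The simulator in the first part is not computationally efficient. The third part applies to any PWA predictor, including oracle-efficient ones.

**Key challenges.** For the upper bound, trajectory laws of arbitrarily close models may be mutually singular, so likelihood methods do not apply directly. For the lower bounds, we need noise that randomizes every direction, but whose $H$ independent copies jointly preserve $H/\log H$ bits of a constant-dimensional state.

**Our techniques.** We add Gaussian noise to the observed trajectories, as in noisy approximate Bayesian computation [Fearnhead and Prangle, 2012], and then mix over a net, following Yang and Barron [1999]. Our lower bounds use a Riesz product whose frequencies turn along the moment curve as they grow. Singular measures with regular projections on every line are known [e.g., Algom et al., 2026]. Here we also need the Fourier transform to be close to one along an entire orbit of the dynamics. The rollout bound uses a coupling based on the scale-by-scale decomposition of entropy familiar from fractal geometry [Hochman, 2014].

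## 2 Setting

Write $x=(z,u)\in\mathbb R^d\times\mathbb R^m$ for a state and an input, and $\bar x=(x,1)$. Let $\mathcal F(K,R)$ consist of the maps
$$f(x)=\Theta_{g(x)}\bar x,\qquad \|\Theta_i\|_{\rm F}\le R,$$
where $g$ partitions $\mathbb R^{d+m}$ into at most $K$ convex Borel pieces. This includes the argmax partitions of Block et al. [2023]. Let $A_i$ be the block of $\Theta_i$ acting on $z$.

An open-loop *plan* $\pi$ is a law for $(z_1,u_1,\dots,u_H)$. Let $P(f,\mathcal D,\pi)$ be the law of $x_{1:H}$ under
$$z_{h+1}=f(x_h)+e_h,$$
where the $e_h\sim\mathcal D$ are independent of each other and of the draw from $\pi$.

In episode $t$, a planner announces $\pi_t$, which may depend on the past. The learner outputs a law $\widehat P_t$ and then observes a trajectory $X_t\sim P_t:=P(f^\star,\mathcal D,\pi_t)$, where $f^\star\in\mathcal F(K,R)$. The simulation regret is
$$\mathrm{SimReg}_{T,H}=\sum_{t=1}^T\mathcal W_2^2(P_t,\widehat P_t),$$
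with the Euclidean norm on trajectories.

**Directional smoothness.** A random vector $x$ is $\sigma$-directionally smooth if $\mathbb P(|\langle w,x\rangle-a|\le s)\le s/\sigma$ for all unit $w$, real $a$ and $s>0$. The following assumption is in force throughout.

**Assumption 1.** Under each $P_t$, every $x_h$ is $\sigma$-directionally smooth and satisfies $\|x_h\|\le B$.

We take $B,R\ge1$; necessarily $\sigma\le B$. Let $\Pi$ project each step of a trajectory onto the ball of radius $B$. Any projected simulator has error at most $4B^2H$ per episode.

**Growth.** Let $G\ge1$ be a known bound on the operator norm of every product of at most $H$ of the true matrices $A_i^\star$. The choice $G=R^H$ is always valid. If $(A_i^\star)^\top\mathbf PA_i^\star\preceq\mathbf P$ for all $i$, with $\mathbf P\succ0$, we may take $G=\sqrt{\operatorname{cond}(\mathbf P)}$.

The letters $c,C$ denote positive absolute constants.

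## 3 Algorithm and Guarantees

Algorithm 1 uses a finite net $\mathcal N$ of models, specified in Appendix C.

> **Algorithm 1 (dithered mixture).** Set $\eta=B/\sqrt{(d+m)T}$ and let $w_1$ be uniform on $\mathcal N$. For $t=1,\dots,T$:
>
> 1. Receive $\pi_t$. Let $p_{t,f}$ be the density of $P(f,\mathcal D,\pi_t)*\mathsf N(0,\eta^2I)$.
> 2. Set $\bar p_t=\sum_f w_t(f)p_{t,f}$ and output $\widehat P_t=\Pi_\#\bar p_t$.
> 3. Observe $X_t$ and draw $Y_t\sim\mathsf N(X_t,\eta^2I)$.
> 4. Update $w_{t+1}(f)\propto w_t(f)p_{t,f}(Y_t)$.

**Theorem 1 (Regret bound).** *Suppose $\mathcal D$ is known, and let $\mathsf p=K(K+d)(d+m+1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{SimReg}_{T,H}\le CB^2H\sqrt{\mathsf p\,T\log\frac{\mathsf p\,GBRHT}{\sigma\delta}}.$$

This is $\widetilde O(H^{3/2}\sqrt T)$ in general and $\widetilde O(H\sqrt T)$ under a Lyapunov condition. Neither rate can be improved beyond logarithms.

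In the next two theorems, $H\ge C$, $d\le8$, $m=1$, and $K,R,B$ are absolute constants. The noise is bounded, centered and $\sigma$-directionally smooth, and the same plan is used in every episode.

**Theorem 2 (Optimality).** *For each of the following statements there is a family of instances with a known noise law, on one of which any given learner satisfies the stated bound.*

*(a) If $H\le T\le2^{cH}$, then with $\sigma\ge(HT)^{-C}$,*
$$\mathbb E\,\mathrm{SimReg}_{T,H}\ge c\left(\frac{H}{\log(HT)}\right)^{3/2}\sqrt T.$$

*(b) With $\sigma\ge c$ and all $A_i^\star=0$, we have $\mathbb E\,\mathrm{SimReg}_{T,H}\ge cH\sqrt T$.*

### 3.1 Rollouts and Unknown Noise

The usual simulator fits a one-step model and iterates it. Directional smoothness alone does not justify this, nor does it allow the noise law to be learned well enough.

**Theorem 3 (Directional smoothness does not stabilize).** *The following hold with $\sigma\ge H^{-C}$.*

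*(a) There are $\mathcal D$, $\pi$ and $f,f'\in\mathcal F(K,R)$, both satisfying Assumption 1, such that*
$$\sup_x\|f(x)-f'(x)\|\le2^{-H/3},\qquad \mathcal W_2^2\big(P(f,\mathcal D,\pi),P(f',\mathcal D,\pi)\big)\ge\frac{cH}{\log H}.$$

*(b) There is a known $f^\star$ such that every learner has, for some unknown $\mathcal D$,*
$$\mathbb E\,\mathrm{SimReg}_{T,H}\ge\frac{cHT}{\log H}\qquad\text{whenever }T\le2^{cH/\log H}.$$

Thus no bound $\mathrm{poly}(H,1/\sigma)\,T^{1-\Omega(1)}$ is possible with unknown noise, even in constant dimension.

Rollout error can instead be controlled by entropy. For $\mathcal D$ supported on $[-B,B]^d$, define its *deficiency*
$$\kappa=\mathrm{KL}\big(\mathcal D\,\|\,\mathrm{Unif}[-B,B]^d\big).$$
If $\mathcal D$ is smooth in the standard sense, with density at most $1/\sigma_0$ relative to the uniform law, then $\kappa\le\log(1/\sigma_0)$.

**Theorem 4 (Entropy stabilizes).** *Let $\kappa<\infty$ and let $P=P(f^\star,\mathcal D,\pi)$ satisfy Assumption 1. Suppose that $\widehat f\in\mathcal F(K,R)$ and $\widehat{\mathcal D}$ satisfy*
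$$\max_h\mathbb E_P\|\widehat f(x_h)-f^\star(x_h)\|+\mathcal W_1(\mathcal D,\widehat{\mathcal D})\le\varepsilon.$$
*Then, with $M=\lceil32dR\rceil$,*
$$\mathcal W_2^2\big(P,\Pi_\#P(\widehat f,\widehat{\mathcal D},\pi)\big)\le\frac{CB^3H^2K^2\sqrt d}{\sigma}\left(\frac\varepsilon B\right)^{\alpha},\qquad\alpha=\frac1{3(576\kappa+1)\log M}.$$

**Remark 1.** Suppose $\mathcal D$ is known, and a predictor fixes $\widehat f_t\in\mathcal F(K,R)$ before each episode and has expected cumulative squared one-step error $\mathcal R$. By Jensen's inequality, its rollouts have expected simulation regret $O(H^2T^{1-\alpha/2}\mathcal R^{\alpha/2})$. This conversion needs no stability and no additional oracle calls. For $d=1$, directional smoothness of $\mathcal D$ already gives $\kappa\le\log(B/\sigma)$.

**Remark 2.** The noise in Theorem 3(a) has $\kappa=O(H)$. Any bound with a polynomial prefactor therefore has exponent $O(\log\kappa/\kappa)$, so the dependence of $\alpha$ on $\kappa$ is optimal up to a logarithm.

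## 4 Analysis

We outline the arguments here. Complete proofs are in the appendices.

### 4.1 Upper Bounds

For Theorem 1, a net of precision roughly $1/G$ contains a model that tracks the true trajectory under shared noise. Dithering turns this closeness into closeness in total variation. The mixture pays only the logarithm of the size of the net, so exponential growth costs a factor $\sqrt H$.

For Theorem 4, the noise is conditionally close to uniform at all but $O(\kappa)$ scales. At each of the other scales, we couple the true and simulated noises so that the discrepancy usually shrinks by one scale and never grows by more than one. A large error then requires a biased random walk to cross many scales against its drift.

### 4.2 Storing Information Beneath the Noise

Our noise nearly fixes the phase $\langle\xi_k,e\rangle$ modulo one for exponentially growing frequencies $\xi_k$. Their directions vary, so any line passes near only polynomially many of their combinations. This gives directional smoothness.

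A system that doubles and shears the state modulo one brings these phases to the macroscopic scale one after another. We store a word of an error-correcting code in them. A simulator that produces the wrong word then errs at many steps, so simulation is at least as hard as learning the law of the word in total variation.

## 5 Discussion

With known directionally smooth noise, instability costs a factor $\sqrt H$ in simulation regret, up to logarithms. Several questions remain.

- Can an oracle-efficient algorithm attain the rate in Theorem 1?
- Theorem 2(a) uses polynomially small $\sigma$. What is the minimax rate for constant $\sigma$?
- Does Theorem 3 hold in dimension two?

# Part I: General Tools

## A Properties of Smoothness

### A.1 A Directionally Smooth Riesz Product

Fix an integer $N\ge H\ge200$ and a power of two $q=2^L\in[N^{17},2N^{17})$. Set
$$S=Nq,\qquad n=\left\lfloor\frac{H-3}{L+1}\right\rfloor,\qquad \nu_k=\left(1,k,\tbinom k2,\tbinom k3\right),\qquad\xi_k=q^k\nu_k\quad(0\le k\le n).$$
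For $a\in\mathbb Z^{n+1}$, let $\lambda(a)=\sum_ka_k\xi_k$.

**Lemma A.1.** *If $0<\|a\|_\infty\le2S$, then $\lambda(a)\ne0$. For every unit $\theta$ and $\rho\ge1$, at most $q^8\rho^2$ vectors with $\|a\|_\infty<S$ satisfy $\operatorname{dist}(\lambda(a),\mathbb R\theta)\le\rho$.*

*Proof.* Let $0<\|a\|_\infty\le2S$, and call the largest $k$ with $a_k\ne0$ its top index. Since $\|\nu_j\|\le N^3$,
$$y:=\frac{\lambda(a)}{a_kq^k}=\nu_k+\beta\nu_{k-1}+r,\qquad|\beta|\le2N,\quad\|r\|\le\frac{4N^4}q,\quad\|y\|\le4N^4,$$
where the middle term is absent if $k=0$.

Let $Q$ be a monic polynomial of degree at most three with integer roots in $[-1,n]$. Newton's formula gives $Q(j)=\langle w_Q,\nu_j\rangle$, where $w_Q$ lists the finite differences of $Q$ at zero. Thus $\|w_Q\|\le15N^3\le N^4$. If $Q(k-1)=0$ and $Q(k)\ne0$, then
$$|\langle w_Q,y\rangle|\ge1-4N^8/q\ge1/2.\tag{A.1}$$
In particular, $\|y\|\ge1/(2N^4)$, which proves the first claim.

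Let $\mathcal T$ be the set of top indices of those $a$ with $0<\|a\|_\infty\le2S$ and $\operatorname{dist}(\lambda(a),\mathbb R\theta)\le2\rho$. Suppose that $k,k'\in\mathcal T$ satisfy $q^k\ge\rho q$ and $k'\ge k+2$. The corresponding $y,y'$ lie within $2/q$ of points $t\theta,t'\theta$ with $|t|\le4N^4$ and $|t'|\ge1/(4N^4)$.

Take $Q$ with roots $k-1,k'-1,k'$. Then $|\langle w_Q,y'\rangle|\le4N^8/q$, so $|\langle w_Q,\theta\rangle|\le24N^{12}/q$. Hence
$$|\langle w_Q,y\rangle|\le98N^{16}/q<1/2,$$
contradicting (A.1). So at most two indices in $\mathcal T$ have $q^k\ge\rho q$, and $|\mathcal T|\le4+\log_q\rho$.

Two distinct vectors counted by the lemma differ at an index of $\mathcal T$, namely the top index of their difference. Their number is therefore at most $(2S)^{|\mathcal T|}\le q^{2|\mathcal T|}\le q^8\rho^2$. ∎

Let $\varphi$ be the density of a sum of four independent uniform points of $[-\frac12,\frac12]^4$. It is Lipschitz, bounded by one and supported on $[-2,2]^4$. Its Fourier transform is
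$$\widehat\varphi(\omega)=\prod_{i=1}^4\left(\frac{\sin\pi\omega_i}{\pi\omega_i}\right)^4.$$
This vanishes on $\mathbb Z^4\setminus\{0\}$ and is at most $C(1+\|\omega\|)^{-4}$. Write $\chi(s)=e^{2\pi is}$.

**Lemma A.2.** *Let $g_0,\dots,g_n$ be nonnegative trigonometric polynomials of period one, mean one and degree less than $S$. Then*
$$p(e)=\varphi(e)\prod_{k=0}^ng_k(\langle\xi_k,e\rangle)$$
*is a $cq^{-8}$-directionally smooth probability density. For integers $|j|<S$,*
$$\mathbb E_p\,\chi(j\langle\xi_k,e\rangle)=\int_0^1g_k(s)\chi(js)\,ds.$$

*Proof.* Expand the product as $\sum_{\|a\|_\infty<S}c_a\chi(\langle\lambda(a),e\rangle)$, where $c_0=1$ and $|c_a|\le1$. By Lemma A.1, the integer frequencies $\lambda(a)$ are distinct. The total mass and the stated identity follow because $\widehat\varphi$ vanishes at nonzero integer points.

By Fourier inversion, the density of $\langle\theta,e\rangle$ is at most
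$$\int_{\mathbb R}|\widehat p(t\theta)|\,dt\le C\sum_a\big(1+\operatorname{dist}(\lambda(a),\mathbb R\theta)\big)^{-3}\le Cq^8\sum_{j\ge0}4^j8^{-j}\le Cq^8.$$
The second inequality applies Lemma A.1 on dyadic shells. ∎

The Fejér kernel $F_J(s)=\sum_{|j|<J}(1-|j|/J)\chi(js)$ is even and satisfies $0\le F_J\le J$ and $|F_J'|\le2\pi J^2$. For $J\in\{N,S\}$, let $p_J$ be the density in Lemma A.2 with every $g_k=F_J$.

### A.2 Coupling at a Single Scale

Let $\mathcal D$ have deficiency $\kappa$. At level $j$, partition $[-B,B]^d$ into cubes of side $\ell_j=2BM^{-j}$. Let $\kappa_j$ be the divergence from uniform of the law of the cube containing $e\sim\mathcal D$. Then $0=\kappa_0\le\kappa_1\le\dots\le\kappa$.

Call $j\ge1$ *good* if $\kappa_{j+1}-\kappa_{j-1}\le1/288$. These increments sum to at most $2\kappa$, so at most $576\kappa$ levels are not good.

**Lemma A.3.** *If $j$ is good and $\|\Delta\|_1\le\ell_{j-1}/8$, there is a coupling of $e,e'\sim\mathcal D$ with*
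$$\|e-e'\|_\infty\le\ell_{j-1}\ \text{ a.s.},\qquad\mathbb P\big(\|\Delta+e-e'\|_\infty\le2\ell_{j+1}\big)\ge3/4.$$

*Proof.* Draw a common cube $I$ of level $j-1$ according to $\mathcal D$. Index its level-$(j+1)$ subcubes by $(\mathbb Z/M^2\mathbb Z)^d$. Let $\mu_I$ be the conditional law of the index, and $t_I$ its total variation distance from uniform. The chain rule, Pinsker's inequality and Jensen's inequality give $\mathbb Et_I\le1/24$.

Round $\Delta/\ell_{j+1}$ coordinatewise toward zero to get an integer vector $a$. Every cyclic shift of $\mu_I$ is within $2t_I$ of $\mu_I$. We can therefore draw $i,i'\sim\mu_I$ with $i'=i+a$ except with probability $2t_I$. The addition wraps around with probability at most $t_I+\|a\|_1/M^2\le t_I+1/8$.

Draw $e,e'$ from $\mathcal D$ conditioned on the respective subcubes. Outside the two exceptional events, $\|\Delta+e-e'\|_\infty\le2\ell_{j+1}$. Their total probability is at most $3/24+1/8=1/4$. ∎

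## B Lower Bounds

### B.1 The System

We use the parameters of Appendix A.1. In each application, $n$ will exceed a large absolute constant.

**Dynamics.** The state is $z=(r,s)\in\mathbb R^4\times\mathbb R^4$. Let $\{r\}$ be $r$ minus its nearest point of $\{-3,\dots,3\}^4$, with ties rounded up. Define $(Ur)_i=r_i+r_{i+1}$, with $r_5=0$. Pascal's rule gives $qU^\top\xi_k=\xi_{k+1}$.

For $v\in\{0,1\}^n$, let
$$b(v)=\Big(\tfrac12\sum_{k=1}^nv_kq^{-k},\,0,\,0,\,0\Big).$$
Since $q$ is even, $\langle\xi_k,b(v)\rangle$ is within $1/q$ of $v_k/2$ modulo one. The input selects one of four instructions:
$$f_v(r,s,u)=\begin{cases}(0,b(v))&u<1&\text{(write)},\\(\{s\},0)&1\le u<2&\text{(load)},\\(U\{r\},0)&2\le u<3&\text{(shear)},\\(2\{r\},0)&3\le u&\text{(double)}.\end{cases}$$
This map is affine on the cells of a fixed finite grid, so $K$ and $R$ are absolute constants.

**Noise.** For a law $\mu$ on $\{0,1\}^n$, let $\mathcal D_\mu$ be the law of
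$$\big(e^r,\ e^0+\iota\, b(V)\big),$$
where $e^r\sim p_S$, $e^0\sim p_N$, the *message* $V\sim\mu$ and the uniform sign $\iota$ are independent. This law is symmetric.

**Plan.** Draw $z_1$ uniformly from $[0,1]^8$. Draw the inputs independently and uniformly from the unit intervals of $[0,4)$ that execute the following program: write, load, and then repeated *rounds*, each consisting of one shear followed by $L$ doublings.

All states lie in $[-3,3]^8$. Given the past, the three blocks $r_h,s_h,u_h$ are independent and $cq^{-8}$-directionally smooth, since mixtures of translates preserve this property. A unit vector has norm at least $1/\sqrt3$ on some block. Hence $\mathcal D_\mu$ is directionally smooth and Assumption 1 holds, with $B=10$ and $\sigma\ge N^{-C}$.

**Readout.** Let $P_{v,\mu}$ be the trajectory law, and let $Y=v\oplus V$, where $V$ is the message in the first noise vector. Set $h_k=3+k(L+1)\le H$ and
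$$\Phi(x_{1:H})=\big(\cos2\pi\langle\xi_0,r_{h_k}\rangle\big)_{k=1}^n.$$
This map is $2\pi$-Lipschitz.

By Varshamov's bound, there is a binary linear code $\mathcal C\subset\{0,1\}^n$ of dimension $n'=\lceil n/6\rceil$ and minimum distance at least $n/4$. Let $\mathrm{dec}(x)$ be a word $y\in\mathcal C$ minimizing $\|\Phi(x)-(-1)^y\|$.

**Lemma B.1.** *Under $P_{v,\mu}$, we have $\mathbb E[(-1)^{Y_k}\Phi_k]\ge1-H/N$ for every $k$. If $Y\in\mathcal C$ almost surely, then every law $\widehat P$ satisfies*
$$\mathcal W_2^2(P_{v,\mu},\widehat P)\ge\frac n{64\pi^2}\left(\mathrm{TV}\big(\mathrm{Law}(Y),\mathrm{dec}_\#\widehat P\big)-\frac{32H}N\right).$$

*Proof.* For a round starting at step $h$,
$$\langle\xi_i,r_{h+L+1}\rangle\equiv\langle\xi_{i+1},r_h\rangle+\sum_{j=0}^L2^{L-j}\langle\xi_i,e^r_{h+j}\rangle\pmod1.$$
Iterate this identity and use $r_3\equiv s_2+e_2^r$ and $s_2=b(v)+\iota b(V)+e_1^0$. We obtain
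$$\langle\xi_0,r_{h_k}\rangle\equiv Y_k/2+\tau+\langle\xi_k,e_1^0\rangle+\zeta\pmod1.$$
Here $|\tau|\le2/q$ depends only on $(v,V,\iota)$, and $\zeta$ is a sum of at most $H-2$ independent terms $2^j\langle\xi_i,e_h^r\rangle$ with $2^j\le q$.

By Lemma A.2, the expectation of $\chi$ at each of these terms, and at $\langle\xi_k,e_1^0\rangle$, is real and at least $1-1/N$. Also $\cos2\pi\tau\ge1-1/N$. Multiplying proves the first claim.

It follows that $\mathbb E\|\Phi-(-1)^Y\|^2\le2nH/N$. Thus $\|\Phi(X)-(-1)^Y\|\le\sqrt n/4$ except with probability $32H/N$.

Take any coupling $(X,\widehat X)$ and extend it to include $Y$. The sign vectors of distinct codewords are at least $\sqrt n$ apart, so $\mathrm{dec}(\widehat X)\ne Y$ forces $\|\Phi(\widehat X)-(-1)^Y\|\ge\sqrt n/2$. Outside the exceptional event, this gives $\|X-\widehat X\|\ge\sqrt n/(8\pi)$. Finally, $\mathbb P(\mathrm{dec}(\widehat X)\ne Y)$ is at least the stated total variation distance. ∎

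### B.2 Proof of Theorem 2

**(a)** Take $N=(HT)^2$. Then $n\ge cH/\log(HT)$, and $n$ is large when $T\le2^{cH}$ with $c$ small. Let $\mathrm{Enc}:\{0,1\}^{n'}\to\mathcal C$ be a linear bijection, and put $\epsilon^2=1/(1000T)$.

The known message law $\mu$ is that of $\mathrm{Enc}(\omega)$, where the bits of $\omega$ are independent Bernoulli$(1/2-\epsilon)$. The unknown word is $v=\mathrm{Enc}(\theta)$, with $\theta$ uniform on a set of at least $e^{n'/8}$ words at pairwise distance at least $n'/4$. Such a set exists by greedy packing and Hoeffding's inequality. Then $Y=\mathrm{Enc}(\theta\oplus\omega)$.

*A trajectory reveals little beyond $Y$.* It depends on $\theta$ only through
$$s_2=b(Y)+e_1^0+\gamma,\qquad\gamma=\Big(\sum_k\gamma_kq^{-k},0,0,0\Big),\qquad\gamma_k=\frac{v_k+\iota V_k-Y_k}2\in\{-1,0,1\}.$$
We have $\|\gamma\|\le2/q$, and every $\langle\xi_k,\gamma\rangle$ is within $2/q$ of an integer.

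To compare $p_N$ with its translate by $\gamma$, translate its factors one at a time. Translating $\varphi$ costs $C/q$ in $L^1$, because $\varphi$ is Lipschitz with bounded support and the product of kernels integrates to one on each unit cube. Translating a kernel costs at most $4\pi N^2/q$, because the remaining factors integrate to one by Lemma A.2. The total is at most $CHN^2/q\le1/N$.

Consequently, up to total variation $T/N\le1/4$, all the data can be generated from $T$ independent copies of $Y$ without knowing $\theta$.

*The word $\theta$ cannot be identified.* The divergence between the laws of these $T$ copies under two values of $\theta$ is at most $16\epsilon^2n'T=0.016n'$. By Fano's inequality, any estimator based on them errs with probability at least
$$1-\frac{0.016n'+\log2}{n'/8}\ge\frac34.$$
Any estimator based on the trajectories therefore errs with probability at least $1/2$.

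*The laws of $Y$ are separated.* Given two candidates, select an odd number $j\in[n'/5,n']$ of coordinates on which they differ. The number of these coordinates on which $\mathrm{Enc}^{-1}(Y)$ disagrees with the first candidate is $\mathrm{Bin}(j,1/2\mp\epsilon)$ under the two hypotheses. For $|p-1/2|\le\epsilon$,
$$\frac{d}{dp}\mathbb P\big(\mathrm{Bin}(j,p)>j/2\big)=j\binom{j-1}{(j-1)/2}\big(p(1-p)\big)^{(j-1)/2}\ge c\sqrt j,$$
since $\epsilon^2j\le1/1000$. So the laws of $Y$ are pairwise at least $2\beta$ apart in total variation, with $\beta=c\sqrt{n/T}$.

Whenever $\mathrm{dec}_\#\widehat P_t$ is at distance less than $\beta$ from $\mathrm{Law}(Y)$, it identifies $\theta$. This fails with probability at least $1/2$ in each episode. Since $\beta\ge64H/N$, Lemma B.1 gives expected loss at least $cn\beta$ per episode. Summing gives $cn^{3/2}\sqrt T$.

**(b)** Take $d=1$ and
$$f(z,u)=\begin{cases}b&u<0,\\3\operatorname{sgn}(z)&u\ge0,\end{cases}\qquad b=\pm\epsilon.$$
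Let the noise be a sum of four independent uniform variables on $[-1/2,1/2]$. Draw $z_1$ and $u_2,\dots,u_H$ uniformly from $[0,1]$, and $u_1$ uniformly from $[-1,0)$, all independently.

The states $z_3,\dots,z_H$ all lie in $[1,5]$ or all lie in $[-5,-1]$, according to the sign of $b+e_1$. For small $\epsilon$, the probability of the first case differs by at least $\epsilon$ between the two systems. Hence $\mathcal W_2^2(P_+,P_-)\ge4(H-2)\epsilon$.

The noise has finite Fisher information, so the squared Hellinger distance between $P_+$ and $P_-$ is $O(\epsilon^2)$. For $\epsilon=c/\sqrt T$, the laws of all the data are within $1/2$ in total variation. By the triangle inequality, the expected losses under the two systems sum to at least $(H-2)\epsilon$ in each episode. ∎

### B.3 Proof of Theorem 3

Take $N=H^2$. Then $n=\Theta(H/\log H)$ and $nL/H\to1$.

**(a)** Let $\mu$ be the point mass at zero. Compare $f_0$ with $f_v$, where $v_k=\mathbf 1\{k>n/2\}$. They differ by at most $\|b(v)\|\le q^{-n/2}\le2^{-H/3}$.

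By Lemma B.1, the two expectations of $\Phi$ differ by at least one in at least $n/2$ coordinates. Since $\Phi$ is $2\pi$-Lipschitz, $\mathcal W_2^2\ge n/(8\pi^2)$. The noise density is at most $S^{2(n+1)}=2^{O(H)}$, as claimed in Remark 2.

**(b)** Let $f^\star=f_0$. Split $\mathcal C$ into pairs, choose one word from each pair independently and uniformly, and let $\mu$ be uniform on the chosen words.

Reveal to the learner the message in every past noise vector. If $T\le2^{n'}/(4H)$, at least $|\mathcal C|/4$ pairs remain unseen, and the choices in them are still uniform given all the data. Each word in an unseen pair has mass $0$ or $2/|\mathcal C|$ with equal probability. It therefore contributes at least $1/|\mathcal C|$ to the expected $\ell_1$ error of any estimate of $\mu$.

Thus $\mathbb E\,\mathrm{TV}(\mu,\mathrm{dec}_\#\widehat P_t)\ge1/4$. Lemma B.1 gives expected loss at least $cn$ in every episode, and the claim follows for some realization of $\mu$. ∎

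# Part II: Supporting Proofs

## C Proving Theorem 1

**The net.** Intersect the true pieces with the ball of radius $B$. For each $i<j$, convex separation gives an affine function $\psi_{ij}(x)=\langle a_{ij},x\rangle-b_{ij}$, with $\|a_{ij}\|=1$ and $|b_{ij}|\le B$, that is nonnegative on piece $i$ and nonpositive on piece $j$. Put $\psi_{ji}=-\psi_{ij}$, and set
$$\rho=\frac{\delta\sigma}{24BGH^2K^2(d+m)T^3}.$$
A member of $\mathcal N$ is specified by matrices $\Theta_i'$, unit vectors $a_{ij}'$ and numbers $b_{ij}'/B$, each taken from a $\rho$-net of its range. At $x$, it applies $\Theta_i'$ if $\psi'_{ij}(x)>0$ for all $j\ne i$, and applies $\Theta_1'$ if there is no such $i$. The volume bound gives $\log|\mathcal N|\le\mathsf p\log(3R/\rho)$.

Let $f'\in\mathcal N$ round the true parameters. Write $p_t'=p_{t,f'}$, and let $p_t^\star$ be the density of $P_t*\mathsf N(0,\eta^2I)$.

**Lemma C.1.** *For every $t$, $\mathrm{TV}(p_t^\star,p_t')\le\delta/(4T^2)$.*

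*Proof.* Run $f^\star$ and $f'$ with the same initial state, inputs and noise. Let $\Delta=3\rho BHG\le B$. By Assumption 1, except with probability $HK^2\Delta/\sigma$, we have $|\psi_{ij}(x_h)|>2\Delta$ for all $h$ and $i\ne j$.

On this event, we show by induction that $\|x_h'-x_h\|\le\Delta$. Suppose this holds through step $h$. Then $|\psi_{ij}'(x_h')-\psi_{ij}(x_h)|\le\Delta+2\rho B\le2\Delta$, so both systems use the same piece $i$ at step $h$, and likewise at earlier steps. Therefore
$$z_{h+1}'-z_{h+1}=A_i^\star(z_h'-z_h)+(\Theta_i'-\Theta_i^\star)\bar x_h'.$$
The last term has norm at most $3\rho B$. Unrolling gives $\|z_{h+1}'-z_{h+1}\|\le3\rho BHG=\Delta$.

Gaussians with covariance $\eta^2I$ and means at distance $r$ are within $r/(2\eta)$ in total variation. Hence
$$\mathrm{TV}(p_t^\star,p_t')\le\frac{HK^2\Delta}\sigma+\frac{\sqrt H\Delta}{2\eta}\le\frac\delta{4T^2}.\qquad\blacksquare$$

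*Proof of Theorem 1.* Given the past and $\pi_t$, the observation $Y_t$ has density $p_t^\star$. On the set where $p_t^\star>(1+1/T)p_t'$, we have $p_t^\star\le(T+1)(p_t^\star-p_t')$. By Lemma C.1 and a union bound, no $Y_t$ falls in its set, except with probability $\delta/2$. Since $\prod_t\bar p_t(Y_t)\ge|\mathcal N|^{-1}\prod_tp_t'(Y_t)$, we then have
$$\sum_t\log\frac{p_t^\star(Y_t)}{\bar p_t(Y_t)}\le1+\log|\mathcal N|.\tag{C.1}$$

Let $\tau_t=\mathrm{TV}(p_t^\star,\bar p_t)$ and $a_t=\int\sqrt{p_t^\star\bar p_t}$. Then $a_t\le\sqrt{1-\tau_t^2}\le e^{-\tau_t^2/2}$. The product
$$\prod_{t=1}^Ta_t^{-1}\sqrt{\bar p_t(Y_t)/p_t^\star(Y_t)}$$
has mean one, so it is at most $2/\delta$ except with probability $\delta/2$. Together with (C.1), this gives
$$\sum_t\tau_t^2\le1+\log|\mathcal N|+2\log(2/\delta).\tag{C.2}$$

Couple $X\sim P_t$ and $Y\sim\mathsf N(X,\eta^2I)$ with $Y'\sim\bar p_t$ so that $\mathbb P(Y\ne Y')=\tau_t$. Since $\Pi$ is nonexpansive and fixes $X$,
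$$\mathcal W_2^2(P_t,\widehat P_t)\le\mathbb E\|X-\Pi Y'\|^2\le\frac{B^2H}T+4B^2H\tau_t.$$
Sum over $t$ and apply the Cauchy–Schwarz inequality with (C.2). ∎

## D Proving Theorem 4

We may assume $\varepsilon>0$. If $\varepsilon/B>M^{-3}$, then $(\varepsilon/B)^\alpha\ge1/e$ and the claim follows from $\mathcal W_2^2\le4B^2H$. Otherwise, let $J\ge1$ be the largest integer with $M^{-3J}\ge\varepsilon/B$.

By Appendix A.2, the levels $J+1,\dots,2J$ contain a run $a+1,\dots,b$ of good levels with
$$b-a\ge\frac J{576\kappa+1}-1.$$
Since $J+1>\log(B/\varepsilon)/(3\log M)$,
$$M^{-J}\le3^{-(b-a)}\le9(\varepsilon/B)^\alpha.\tag{D.1}$$
If the run is empty, (D.1) again makes the claim trivial. So assume $b>a$.

**The coupling.** Give the true and simulated systems the same initial state and inputs. At each step, we draw $e_h,e_h'\sim\mathcal D$ from a coupling chosen using the past. We then draw $\widehat e_h\sim\widehat{\mathcal D}$ given $e_h'$ from a fixed optimal $\mathcal W_1$ coupling. The systems use $e_h$ and $\widehat e_h$ respectively, so both have the correct laws.

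We maintain a counter $j_h$, starting from $j_1=b$, with the invariant
$$\|z_h-\widehat z_h\|_\infty\le3\ell_{j_h}.\tag{D.2}$$
Fix a separating hyperplane for each pair of nonempty pieces of $\widehat f$. Declare failure, and use $e_h'=e_h$ afterwards, as soon as one of the following occurs:

1. $\|\widehat f(x_h)-f^\star(x_h)\|>\ell_{2J}$ or $\|e_h'-\widehat e_h\|>\ell_{2J}$;
2. $x_h$ is within $3\sqrt d\,\ell_J$ of one of the hyperplanes;
3. $j_h=a$.

Before failure, $x_h$ and $\widehat x_h$ lie in the same piece of $\widehat f$. With $j=j_h$, the vector $\Delta=f^\star(x_h)-\widehat f(\widehat x_h)$ therefore satisfies
$$\|\Delta\|_1\le\sqrt d\,\big(\ell_{2J}+3R\sqrt d\,\ell_j\big)\le4dR\ell_j\le\ell_{j-1}/8.$$
Draw $(e_h,e_h')$ by Lemma A.3. If $\|\Delta+e_h-e_h'\|_\infty\le2\ell_{j+1}$, set $j_{h+1}=\min(j+1,b)$. Otherwise set $j_{h+1}=j-1$. Because
$$z_{h+1}-\widehat z_{h+1}=(\Delta+e_h-e_h')+(e_h'-\widehat e_h),$$
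the invariant (D.2) is preserved in both cases unless failure is declared.

**The probability of failure.** By Markov's inequality, the first kind of failure has probability at most $H\varepsilon/\ell_{2J}\le HM^{-J}$. By Assumption 1, the second has probability at most $3HK^2\sqrt d\,BM^{-J}/\sigma$.

For the third, let $Z_h=3^{b-j_h}$. The counter decreases with conditional probability at most $1/4$. So $Z_h$ does not increase in conditional expectation when $j_h<b$, and increases by at most $1/2$ when $j_h=b$. The process stopped at failure thus has expectation at most $H$. By Markov's inequality, the counter reaches $a$ with probability at most $H3^{-(b-a)}$.

**Concluding the proof.** Without failure, the squared distance between the trajectories is at most $9dH\ell_J^2\le2B^2HM^{-J}$, and projection does not increase it. With failure, the squared distance after projection is at most $4B^2H$. Combining these bounds with (D.1) and $\sigma\le B$ proves the theorem. ∎
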